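\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathtt{KL}}
\newcommand{\kl}{\mathtt{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Zh}{\widehat{Z}}

\title{The Tightest Monte Carlo Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo objectives bound the log-likelihood of a latent variable model by the expected logarithm of an unbiased likelihood estimate. We determine exactly how tight such a bound can be, for every model, proposal and expected number of samples. The optimum is taken over all adaptive estimators that use the proposal as a black box, which include importance weighting, annealing and particle filters with arbitrary twisting. It is the Legendre transform of the solution of a robust Bellman equation. With suitably tuned thresholds, it is attained by a rejection sampler that keeps one particle, never backtracks, and applies the sigmoid test of variational rejection sampling at each checkpoint. For a single checkpoint, the optimum has a closed form, lies less than one nat below the resampled ELBO, and is attained by no other acceptance function. The same quantity gives the best rate of black-box bits-back compression.
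\end{abstract}

\section{INTRODUCTION}

A latent variable model is usually trained by maximizing a lower bound on its log-likelihood. The standard way to tighten the bound is to draw more samples from the recognition model, combine them into an unbiased estimate of the likelihood, and take the logarithm. The result is called a Monte Carlo objective (Mnih and Rezende, 2016). Importance weighting, annealed importance sampling and sequential Monte Carlo all give objectives of this kind. They are widely used because unbiasedness also yields a confidence statement, an approximate posterior and a lossless code.

Many such objectives have been proposed, and there is a substantial theory that compares them and describes their behavior for large sample sizes. We review it in Section~\ref{sec:background}. To our knowledge, it does not answer the underlying question: given a model, a recognition model and a computational budget, how tight can the bound be, and which algorithm attains it?

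Grover et al.\ (2018) suggested spending the budget on rejections instead. Their variational rejection sampling (VRS) accepts a proposal with a probability that is a sigmoid of its log weight. The sigmoid was introduced as a differentiable stand-in for the usual accept-reject test, and the resulting bound was found to compete well with importance weighting. They left two directions open: the choice of acceptance function, and the use of intermediate checkpoints to exploit factorization in the model.

In this work, we answer the question for all estimators that use the recognition model as a black box, and the answer settles both directions for this class. We show that the best objective at an expected cost of $K$ calls to the recognition model is
\[
F(K)=\inf_{\lambda>0}\{\log V_\lambda+\lambda K\}.
\]
Here $V_\lambda$ is the smallest likelihood that an adversary can produce by moving each proposal distribution by at most $\lambda$ in $\KL$ divergence. The adversary's best move is to replace the proposal by the distribution of the samples that VRS \emph{rejects}. The likelihood ratio against this adversary, stopped by the accept-reject test, is then a likelihood estimator that attains the optimum.

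The result is exact at finite budgets and needs no moment conditions beyond a finite likelihood. It shows that populations of particles, resampling, lookahead and backtracking cannot improve on a well-tuned sequence of sigmoid tests. It also gives a sharp constant for the smallest gap at large budgets, a rule for dividing computation among examples, and a converse for compression. The optimal thresholds depend on the instance, as the optimal twisting functions of a particle filter do. We show that errors in them cost only a second-order amount and never invalidate the bound.

\section{BACKGROUND}\label{sec:background}

Let $p_\theta(\bx,\bz)$ be a generative model, $Q=q_\phi(\cdot\mid\bx)$ a recognition model, and $w(\bz)=p_\theta(\bx,\bz)/q_\phi(\bz\mid\bx)$ the importance weight, so that $\E_Q[w]=p_\theta(\bx)$. Logarithms are natural. We write $\sigma$ for the sigmoid, $[y]^+=\log(1+e^y)$ for the softplus, $h$ for the binary entropy, and $\kl(\alpha,\beta)$ for the $\KL$ divergence between Bernoulli distributions.

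\paragraph{Monte Carlo objectives.}
If $\Zh\ge0$ and $\E\Zh\le p_\theta(\bx)$, then $\E\log\Zh\le\log p_\theta(\bx)$. Averaging $K$ weights gives the importance weighted bound $\mathrm{IWAE}_K$ (Burda et al., 2016). Other choices of $\Zh$ come from particle filters (Maddison et al., 2017; Naesseth et al., 2018; Le et al., 2018), learned twisting functions (Lawson et al., 2022), annealing (Geffner and Domke, 2021), and particle filters with rejection steps (Kudlicka et al., 2020; Sharma et al., 2021). Domke and Sheldon (2018, 2019) derive the asymptotic gap of importance weighting and attach approximate posteriors to such objectives. Mattei and Frellsen (2022) compare objectives through the convex order. Ruan et al.\ (2021) turn them into bits-back codes. Golowich et al.\ (2026) study the sampling error of particle methods guided by imperfect value functions.

\paragraph{Rejection sampling.}
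VRS accepts $\bz\sim Q$ with probability
\begin{equation}\label{eq:vrs}
a(\bz)=\sigma(\log w(\bz)+T).
\end{equation}
Let $Z_R=\E_Q[a]$ be the acceptance rate, and let $R$ and $\bar R$ be the laws of an accepted and a rejected sample. The resampled ELBO is $\text{R-ELBO}=\E_R\log(wZ_R/a)$. It involves the unknown $Z_R$ and is not defined through a likelihood estimator. Jankowiak and Phan (2023) give reparameterized gradients for it and bound its gap.

If the goal is only to bring $R$ close to the posterior, the best acceptance function at a given rate is a hard clip and not the sigmoid (Verine et al., 2024). Block and Polyanskiy (2023) and Shin et al.\ (2026) give related guarantees for approximate rejection sampling. None of these works optimizes over likelihood estimators.

\paragraph{Tools from other areas.}
Our proofs use several known ideas. Treating the rejected samples as auxiliary variables is an instance of the extended-space construction (see Lew et al., 2022). Changing measure along an adaptive sampling rule is standard in sequential analysis (see Kaufmann et al., 2016). The duality between a $\KL$ ball and a logarithmic betting problem, which underlies Lemma~\ref{lem:onestep}, appears in Honda and Takemura (2010). Products of such bets are used for confidence sequences by Waudby-Smith and Ramdas (2024), and log-optimal statistics for composite hypotheses are characterized by Larsson et al.\ (2025). Bellman equations over $\KL$ balls come from robust control (Iyengar, 2005; Nilim and El Ghaoui, 2005). The sigmoid is also optimal in a different, two-sample estimation problem (Bennett, 1976). Our contribution is the exact frontier for Monte Carlo objectives, and the fact that rejection sampling meets the change-of-measure bound with equality.

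\section{THE CHECKPOINT FRAMEWORK}

\subsection{Simulators and the frontier}

We describe a model and its recognition model together as a \emph{simulator}. It has a set of \emph{checkpoints} $s$ with a root $s_0$. A \emph{call} at $s$ returns a fresh outcome $z\sim Q_s$. The outcome carries a weight $w_s(z)\in[0,\infty)$ and a possibly empty list $C_s(z)$ of at most $b$ further checkpoints. Each checkpoint has a depth in $\{1,\dots,H\}$, and the checkpoints in $C_s(z)$ are deeper than $s$. The \emph{evidence} is defined recursively by
\begin{equation}\label{eq:evidence}
Z(s)=\E_{Q_s}\Big[w_s(z)\prod_{s'\in C_s(z)}Z(s')\Big].
\end{equation}
Checkpoints and outcomes may be discrete or continuous, and all maps are measurable. We assume $Z(s)<\infty$ for all $s$ and $Z(s_0)>0$. The outcome space contains a failure outcome $\dagger$ with weight zero and an empty list. The kernels $Q_s$ need not give it positive probability.

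A single checkpoint with empty lists is the setting of Section~\ref{sec:background}. For a sequential or layered model, a checkpoint is a prefix of $\bz$, a call samples the next block from the recognition model, and $w_s$ is the incremental weight. In both cases $Z(s_0)=p_\theta(\bx)$. Lists with several entries describe conditionally independent subproblems, such as the branches of a hierarchical model or the examples in a dataset.

\begin{definition}\label{def:valid}
A \emph{procedure} is a randomized algorithm that makes calls at checkpoints of its choice, each choice depending on the outcomes so far, and stops after $N$ calls. An \emph{estimator} is a procedure that returns $\Zh\ge0$, with $\Zh=0$ if it never stops. It is \emph{valid} if $\E'\Zh\le Z'(s_0)$ for every choice of kernels $Q'_s$, where primes denote expectation and evidence under those kernels. The \emph{frontier} is
\[
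F(K)=\sup\{\E\log\Zh:\ \Zh\text{ is valid and }\E N\le K\},
\]
with expectations taken under the true kernels $Q_s$.
\end{definition}

An estimator may be tuned with complete knowledge of the true simulator. The only requirement is that its validity must not rely on this knowledge. Importance weighting, annealed importance sampling and particle filters are valid, with any twisting functions and any unbiased resampling or rejection scheme, because they remain unbiased when the kernels change. Estimators whose unbiasedness relies on the specific form of $Q_s$ are not covered. Examples are antithetic sampling and control variates with known means.

\subsection{The checkpointed estimator}

Algorithm~\ref{alg:main} runs a rejection sampler at each checkpoint and never revisits an accepted outcome. It takes acceptance functions $a_s(z)\in[0,1]$ and numbers $\rho_s\in[0,1)$, which serve as guesses of the rejection probabilities.

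\begin{algorithm}[t]
\caption{Checkpointed rejection estimator}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{input} acceptance functions $a_s$; numbers $\rho_s\in[0,1)$
\Statex \textbf{output} likelihood estimate $\Zh$ and the accepted outcomes
\State $\Zh\gets1$; put $s_0$ on an empty stack.
\While{the stack is not empty}
\State Let $s$ be its top element. Sample $z\sim Q_s$ and $u\sim U[0,1]$.
\If{$u<a_s(z)$}
\State $\Zh\gets\Zh\cdot(1-\rho_s)\,w_s(z)/a_s(z)$; replace $s$ by the list $C_s(z)$.
\Else
\State $\Zh\gets\Zh\cdot\rho_s/(1-a_s(z))$.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

We will mostly use a \emph{sigmoid tuning} $(v,\rho)$, where $v\ge0$ is a value function on checkpoints with $v(s_0)>0$. For $v(s)>0$, set
\begin{equation}\label{eq:tuning}
X_s(z)=w_s(z)\prod_{s'\in C_s(z)}v(s'),\qquad
\ell_s(z)=\rho_s+(1-\rho_s)\frac{X_s(z)}{v(s)},\qquad
a_s(z)=1-\frac{\rho_s}{\ell_s(z)},
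\end{equation}
with $a_s(z)=0$ when $X_s(z)=0$. Checkpoints with $v(s)=0$ are then never visited. The acceptance function is the VRS test of Eq.~\eqref{eq:vrs} applied to $X_s$, with threshold $T_s=\log\frac{1-\rho_s}{\rho_s v(s)}$.

Under this tuning, a rejection multiplies $\Zh$ by $\ell_s(z)$, and an acceptance multiplies it by $\ell_s(z)v(s)/\prod_{s'}v(s')$. The values telescope. Writing $\ell_i$ for the value of $\ell_s(z)$ at the $i$th call, we obtain
\begin{equation}\label{eq:product}
\Zh=v(s_0)\prod_{i=1}^N\ell_i .
\end{equation}
Accepted and rejected samples therefore contribute in the same way.

\begin{proposition}\label{prop:valid}
Algorithm~\ref{alg:main} is valid for every $a$ and $\rho$. With a sigmoid tuning in which $v>0$ everywhere, it is exactly unbiased under every choice of kernels.
\end{proposition}

\subsection{Optimality}

For $\lambda>0$, define the \emph{robust evidence} by the recursion
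\begin{equation}\label{eq:bellman}
V_\lambda(s)=\min_{\nu:\ \KL(Q_s\Vert\nu)\le\lambda}\ \E_\nu\Big[w_s(z)\prod_{s'\in C_s(z)}V_\lambda(s')\Big].
\end{equation}
The parameter $\lambda$ will be the price of one call, measured in nats. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\lambda>0$ there are numbers $\rho_s$ such that the sigmoid tuning $(V_\lambda,\rho)$ has the following properties.
\begin{enumerate}
\item[(a)] Every valid estimator with $\E N<\infty$ satisfies
\[
\E\log\Zh\le\log V_\lambda(s_0)+\lambda\,\E N .
\]
Equality requires that $\Zh=V_\lambda(s_0)\prod_{i\le N}\ell_i$ almost surely, where the product runs over the estimator's own calls.
\item[(b)] Algorithm~\ref{alg:main} with this tuning has finite expected cost $K_\lambda$ and attains equality in (a). At a visited checkpoint, $\rho_s$ is the probability of rejection. If $\rho_s>0$, the law of a rejected outcome is a minimizer in Eq.~\eqref{eq:bellman}.
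\item[(c)] Let $K_{\min}=\inf_\lambda K_\lambda$. Then $F(K)=-\infty$ for $K<K_{\min}$, and for $K>K_{\min}$,
\[
F(K)=\inf_{\lambda>0}\{\log V_\lambda(s_0)+\lambda K\}.
\]
The frontier is attained by Algorithm~\ref{alg:main} at each $K=K_\lambda$. At any other $K>K_{\min}$, it is attained or approached by choosing at random between at most two values of $\lambda$.
\end{enumerate}
\end{theorem}

Informally, a valid estimator must also work for the adversary's kernels, under which the evidence is only $V_\lambda(s_0)$. Each call supplies at most $\lambda$ nats of information against those kernels, wherever it is made. This gives (a). The product in Eq.~\eqref{eq:product} is the likelihood ratio against the adversary, so it uses all of this information. The accept-reject test stops it in a way that keeps it valid for \emph{all} kernels, which gives (b).

The equality case shows that dependence on $V_\lambda$ is not an artifact of our algorithm. Every estimator that attains $F(K_\lambda)$ returns the same product formula.

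\subsection{The optimal acceptance function}

For a single checkpoint, the tuning reduces to the threshold of VRS and the frontier has a closed form.

\begin{theorem}\label{thm:single}
Consider a single checkpoint and let $K>1/Q(w>0)$. Let $T$ be the unique threshold for which the test $a$ of Eq.~\eqref{eq:vrs} has acceptance rate $1/K$. Then
\begin{align}
F(K)&=K\,\E_Q\big[[\log w+T]^+\big]-T-Kh(1/K)\label{eq:closed}\\
&=\textup{R-ELBO}-(K-1)\,\KL(\bar R\Vert Q),\label{eq:relbo}
\end{align}
and Algorithm~\ref{alg:main} attains this value with the test $a$ and $\rho=1-1/K$. With any acceptance function $a'$ of the same rate and any $\rho$, it satisfies
\begin{equation}\label{eq:unique}
\E\log\Zh\le F(K)-K\,\E_Q[\kl(a',a)].
\end{equation}
Moreover $F(K)\le\textup{R-ELBO}<F(K)+1$, and $\mathrm{IWAE}_K\le F(K)$ when $K$ is an integer.
\end{theorem}

Thus the sigmoid, which Grover et al.\ adopted for its differentiability, is the only optimal acceptance function. The last statement also supports their empirical comparison: at equal expected cost, the R-ELBO is never looser than importance weighting. Unless the weights are constant, the R-ELBO is strictly above the frontier, so no valid estimator of the same cost can realize it. By Eq.~\eqref{eq:relbo}, the difference is the information carried by the $K-1$ rejected samples.

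\subsection{Large budgets}

When $Z(s)>0$, the posterior distribution of the outcome at $s$ is
\[
P_s(dz)=Q_s(dz)\,w_s(z)\prod_{s'\in C_s(z)}Z(s')\big/Z(s).
\]
Define
\[
L(s)=\sqrt{\chi^2(P_s\Vert Q_s)}+\E_{P_s}\sum_{s'\in C_s(z)}L(s').
\]
So $L(s_0)$ is the expected sum of the local $\chi$-distances between posterior and proposal along a posterior sample.

\begin{theorem}\label{thm:large}
If the weights are bounded, then as $K\to\infty$,
\[
\log Z(s_0)-F(K)=\frac{L(s_0)^2}{2K}+O(K^{-2}).
\]
\end{theorem}

For one checkpoint, the leading term is the known gap of importance weighting (Domke and Sheldon, 2018), which is therefore asymptotically optimal there. With many checkpoints, $L(s_0)$ plays the role that thermodynamic length plays in finite-time thermodynamics (Salamon and Berry, 1983). Here the limit applies to every adaptive use of the simulator.

\subsection{Codes and certified bounds}

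For discrete outcomes, Algorithm~\ref{alg:main} gives a bits-back code (Townsend et al., 2019) by the extended-space construction of Ruan et al.\ (2021). The sender decodes each outcome from the message using $Q_s$, and each decision using $a_s$. For each visited checkpoint, it then encodes the rejected outcomes using $Q_s$, and their number $j$ using the probability $(1-\rho_s)\rho_s^j$. Finally it encodes $\bx$ and the accepted outcomes using the generative model.

The receiver recovers $\bx$ and the accepted outcomes first. These determine the visited checkpoints, so every step can be undone. Under the usual idealization of exact arithmetic and uniformly random message bits, the net length is $-\log\Zh$ nats.

The converse extends to codes that are not built from estimators. Call a code \emph{black-box} if its net length $\mathrm{len}$ is the output of a procedure that sees $\bx$ only through its simulator. The root checkpoint may carry any tuning computed from $\bx$. We require Kraft's inequality, $\sum_\bx\E e^{-\mathrm{len}(\bx)}\le1$, for every assignment of simulators to symbols whose evidences sum to at most one. The converse also extends, up to a logarithmic term, to bounds that are certified only by a tail inequality, as in Grosse et al.\ (2015).

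\begin{corollary}\label{cor:codes}
Consider a procedure with $\E N\le K$, where $K>K_{\min}$.
\begin{enumerate}
\item[(a)] If it returns the length of a black-box code and $Z(s_0)=p_\theta(\bx)<1$, then
\[
\E[\mathrm{len}]\ge-F(K)+\log(1-p_\theta(\bx)).
\]
\item[(b)] Suppose it returns $Y$ with $\Pr'(Y>\log Z'(s_0)+t)\le e^{-t}$ for all $t\ge0$ and all kernels. Then for every $\lambda>0$,
\[
\E Y\le\log V_\lambda(s_0)+\lambda K+\log(2+\lambda K)+2 .
\]
\end{enumerate}
\end{corollary}

The correction in (a) is negligible when $p_\theta(\bx)$ is small, so $-F(K)$ is the optimal rate. For $n$ examples at a fixed budget per example, the correction in (b) is $O(\log n)$ in total.

\section{LEARNING ALGORITHM}

In practice $v$ and $\rho$ would be outputs of the recognition network. Every setting of them gives a lower bound by Proposition~\ref{prop:valid}. By Theorem~\ref{thm:main}, the optimal tuning is a global maximizer of $\E[\log\Zh-\lambda N]$, which can therefore serve as their training objective.

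\subsection{Threshold selection}

The quantile heuristic of Grover et al.\ roughly equalizes the acceptance rate across examples. Applied to a dataset, Theorem~\ref{thm:main} prescribes a different rule. Each threshold should be set so that $\KL(Q\Vert\bar R)$ equals a common value $\lambda$. An example for which no threshold reaches $\lambda$ should use no rejections. The same rule applies at every checkpoint of a sequential model.

The next result shows that the tuning need not be precise.

\begin{proposition}\label{prop:stable}
Let $(V_\lambda,\rho)$ be the tuning of Theorem~\ref{thm:main}. Let $(v',\rho')$ be a sigmoid tuning such that, at every checkpoint, $v'(s)$ and $\rho'_s/(1-\rho'_s)$ are within a factor $e^{\epsilon}$ of $V_\lambda(s)$ and $\rho_s/(1-\rho_s)$ respectively. Put $\delta=(b+3)\epsilon$. If Algorithm~\ref{alg:main} with this tuning has $\E N<\infty$ and accepts $N_{\rm acc}$ outcomes, then
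\[
\E\log\Zh\ge F(\E N)-2(e^\delta-1-\delta)\,\E N_{\rm acc}.
\]
\end{proposition}

For a chain of length $H$ and $\epsilon\le1$, the loss is $O(H\epsilon^2)$, however many samples are rejected.

\subsection{Gradient estimation}

Let the weights depend on $\theta$, with the kernels fixed, and write $F_\theta$ for the frontier. The accepted outcomes form a latent sample $\bz$, and the product of their weights is $p_\theta(\bx,\bz)/q_\phi(\bz\mid\bx)$.

\begin{proposition}\label{prop:em}
Let $R$ be the law of $\bz$ under a tuning of Algorithm~\ref{alg:main} that attains $F_\theta(K)$. For every $\theta'$ for which the expectation exists,
\[
F_{\theta'}(K)\ge F_\theta(K)+\E_R\big[\log p_{\theta'}(\bx,\bz)-\log p_\theta(\bx,\bz)\big].
\]
Hence $\nabla_\theta F_\theta(K)=\E_R[\nabla_\theta\log p_\theta(\bx,\bz)]$ whenever $F_\theta(K)$ is differentiable and the expectation can be differentiated under the integral sign.
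\end{proposition}

So an exact EM step with accepted samples never decreases the frontier, and one accepted sample gives an unbiased gradient. The R-ELBO gradient with respect to $\theta$ has an additional covariance term. Jankowiak and Phan (2023) observed that this term can be dropped in practice, and regarded the result as a biased gradient. By Theorem~\ref{thm:single} and Proposition~\ref{prop:em}, it is the exact gradient of the optimal Monte Carlo objective.

\section{EXAMPLES}

\paragraph{Hard constraints.}
Let $w\in\{0,1\}$ with $Q(w=1)=\pi<1$. Then $\mathrm{IWAE}_K=-\infty$ for every $K$, and the R-ELBO equals $\log\pi$. For $K=\kappa/\pi$ with $\kappa>1$, Eq.~\eqref{eq:closed} gives $F(K)=\kappa h(1/\kappa)-Kh(1/K)$. As $\pi\to0$, the gap tends to
\[
1-(\kappa-1)\log\frac{\kappa}{\kappa-1}.
\]
This tends to one nat as $\kappa\downarrow1$, and behaves like $1/(2\kappa)$ for large $\kappa$. A budget that suffices for exact posterior sampling can therefore still leave a nat of redundancy in every black-box code.

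\paragraph{Dispersed weights.}
Let $\log w\sim\mathcal N(0,\tau^2)$ and $K=2$. Accepting exactly when $w>1$, with $\rho=1/2$, shows that $F(2)\ge\tau\sqrt{2/\pi}-2\log2$. Bounding the average of two weights by their maximum gives $\mathrm{IWAE}_2\le\tau/\sqrt\pi$. The advantage over importance weighting is thus at least $0.23\tau-1.39$ nats. It grows without bound as the proposal deteriorates.

\paragraph{Long sequences.}
Take a chain of $H$ independent copies of one checkpoint with frontier $F_1$. The robust evidence of the chain is the $H$th power of that of one copy, so $F(K)=HF_1(K/H)$. A particle filter with $n$ particles that resamples at every step attains $H\cdot\mathrm{IWAE}_n$ at cost $nH$. The advantage in the previous example is therefore multiplied by $H$. For bounded, nonconstant weights, Theorem~\ref{thm:large} shows that a total gap of $\varepsilon$ requires $(1+o(1))\chi^2H^2/(2\varepsilon)$ calls as $H\to\infty$, where $\chi^2$ is the divergence of one copy. No valid estimator avoids this quadratic cost.

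\section{CONCLUSION}

We determined the exact trade-off between computation and tightness for black-box Monte Carlo objectives, and showed that checkpointed rejection sampling with a sigmoid test attains it. The same curve governs black-box compression.

The results have three limits. The budget is an expected cost. The optimal tuning may be hard to learn in long sequential models, and particles or backtracking can still help when it is unavailable. Finally, estimators that exploit the form of the proposal, and bounds such as the R-ELBO that do not come from a likelihood estimator, can exceed the frontier. We have not evaluated the method empirically, and learning the robust evidence at scale is the natural next step.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item C.~Bennett (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.}
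\item A.~Block and Y.~Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}.
\item Y.~Burda, R.~Grosse and R.~Salakhutdinov (2016). Importance weighted autoencoders. \emph{ICLR}.
\item J.~Domke and D.~Sheldon (2018). Importance weighting and variational inference. \emph{NeurIPS}.
\item J.~Domke and D.~Sheldon (2019). Divide and couple: Using Monte Carlo variational objectives for posterior approximation. \emph{NeurIPS}.
\item J.~Duchi, P.~Glynn and H.~Namkoong (2021). Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.}
\item T.~Geffner and J.~Domke (2021). MCMC variational inference via uncorrected Hamiltonian annealing. \emph{NeurIPS}.
\item N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~Foster and A.~Krishnamurthy (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
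\item R.~Grosse, Z.~Ghahramani and R.~Adams (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
\item A.~Grover, R.~Gummadi, M.~L\'azaro-Gredilla, D.~Schuurmans and S.~Ermon (2018). Variational rejection sampling. \emph{AISTATS}.
\item J.~Honda and A.~Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}.
\item G.~Iyengar (2005). Robust dynamic programming. \emph{Math. Oper. Res.}
\item M.~Jankowiak and D.~Phan (2023). Reparameterized variational rejection sampling. arXiv:2309.14612.
\item E.~Kaufmann, O.~Capp\'e and A.~Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}.
\item J.~Kudlicka, L.~Murray, T.~Sch\"on and F.~Lindsten (2020). Particle filter with rejection control and unbiased estimator of the marginal likelihood. \emph{ICASSP}.
\item M.~Larsson, A.~Ramdas and J.~Ruf (2025). The numeraire e-variable and reverse information projection. \emph{Ann. Statist.}
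\item D.~Lawson, A.~Ravent\'os, A.~Warrington and S.~Linderman (2022). SIXO: Smoothing inference with twisted objectives. \emph{NeurIPS}.
\item T.~A.~Le, M.~Igl, T.~Rainforth, T.~Jin and F.~Wood (2018). Auto-encoding sequential Monte Carlo. \emph{ICLR}.
\item A.~Lew, M.~Cusumano-Towner and V.~Mansinghka (2022). Recursive Monte Carlo and variational inference with auxiliary variables. \emph{UAI}.
\item C.~Maddison et al.\ (2017). Filtering variational objectives. \emph{NeurIPS}.
\item P.-A.~Mattei and J.~Frellsen (2022). Uphill roads to variational tightness: Monotonicity and Monte Carlo objectives. arXiv:2201.10989.
\item A.~Mnih and D.~Rezende (2016). Variational inference for Monte Carlo objectives. \emph{ICML}.
\item C.~Naesseth, S.~Linderman, R.~Ranganath and D.~Blei (2018). Variational sequential Monte Carlo. \emph{AISTATS}.
\item A.~Nilim and L.~El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}
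\item Y.~Ruan et al.\ (2021). Improving lossless compression rates via Monte Carlo bits-back coding. \emph{ICML}.
\item P.~Salamon and R.~S.~Berry (1983). Thermodynamic length and dissipated availability. \emph{Phys. Rev. Lett.}
\item R.~Sharma, S.~Banerjee, D.~Vats and P.~Rai (2021). Variational rejection particle filtering. arXiv:2103.15343.
\item S.~Shin, J.~Pang and K.-S.~Jun (2026). Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.
\item J.~Townsend, T.~Bird and D.~Barber (2019). Practical lossless compression with latent variables using bits back coding. \emph{ICLR}.
\item A.~Verine, M.~S.~Pydi, B.~Negrevergne and Y.~Chevaleyre (2024). Optimal budgeted rejection sampling for generative models. \emph{AISTATS}.
\item I.~Waudby-Smith and A.~Ramdas (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}.
\end{list}}

\appendix
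\section{Proofs of theoretical results}

We use the Donsker--Varadhan inequality: for $g\ge0$,
\begin{equation}\label{eq:dv}
\E_Q\log g\le\KL(Q\Vert\nu)+\log\E_\nu g .
\end{equation}

\subsection{Proposition~\ref{prop:valid}}
\begin{proof}
Fix kernels $Q'$. Let $\Zh_s$ be the output of Algorithm~\ref{alg:main} started at $s$. We show $\E'\Zh_s\le Z'(s)$ by induction, starting from the deepest checkpoints.

The expected factor of a call at $s$, restricted to the event of rejection, is $\rho_sQ'_s(a_s<1)$. Given an accepted outcome, the runs at its listed checkpoints are independent. Summing over the number of rejections gives
\[
\E'\Zh_s=\frac{1-\rho_s}{1-\rho_sQ'_s(a_s<1)}\ \E_{Q'_s}\Big[\mathbf 1\{a_s>0\}\,w_s\prod_{s'\in C_s(z)}\E'\Zh_{s'}\Big]\le Z'(s).
\]
For a sigmoid tuning with $v>0$, we have $a_s>0$ whenever $w_s>0$, and either $\rho_s=0$ or $a_s<1$ everywhere. So equality holds at every step.
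\end{proof}

\subsection{Theorem~\ref{thm:main}}

We first solve the problem at one checkpoint.

\begin{lemma}\label{lem:onestep}
Let $X\ge0$ satisfy $X(\dagger)=0$ and $0<\E_QX<\infty$, and let $\lambda>0$. There exist $v>0$ and $\rho\in[0,1)$ such that $\ell=\rho+(1-\rho)X/v$ satisfies
\[
\text{(i)}\ \ \E_Q\log\ell=\lambda,\qquad\qquad
\text{(ii)}\ \ \E_Q[1/\ell]\le1,\ \text{with equality if }\rho>0 .
\]
For any such pair, $v=\min\{\E_\nu X:\KL(Q\Vert\nu)\le\lambda\}$. The minimum is attained by
\[
\nu=Q/\ell+(1-\E_Q[1/\ell])\,\delta_\dagger .
\]
Also $\E_Q|\log\ell|\le\lambda+2$.
\end{lemma}

\begin{proof}
For $c>0$, put $\rho_c=\E_Q[c/(X+c)]\in(0,1)$ and $\ell_c=\rho_c(1+X/c)$. This has the required form with $v=c(1-\rho_c)/\rho_c$, and $\E_Q[1/\ell_c]=1$. With $\nu_c=Q/\ell_c$, define
\[
D(c)=\E_Q\log\ell_c=\KL(Q\Vert\nu_c)=\E_Q\log(X+c)+\log\E_Q\frac1{X+c}.
\]
The function $D$ is continuous and tends to $0$ as $c\to\infty$. If $D(c)\ge\lambda$ for some $c$, the largest such $c$ has $D(c)=\lambda$, and we take the corresponding pair.

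Suppose instead that $D(c)<\lambda$ for all $c$. We claim that $\E_Q[1/X]<\infty$. Otherwise, choose $t>0$ with $Q(X\ge t)>0$. As $c\to0$,
\[
\nu_c(X\ge t)\le\frac{1}{t\,\E_Q[1/(X+c)]}\to0 .
\]
This forces $\KL(Q\Vert\nu_c)\to\infty$, a contradiction. Hence $X>0$ almost surely and $\log X$ is integrable. Letting $c\to0$ gives $\E_Q\log X+\log\E_Q[1/X]\le\lambda$. Then $\rho=0$ and $v=\exp(\E_Q\log X-\lambda)$ satisfy (i) and (ii).

Now take any pair satisfying (i) and (ii). The measure $\nu$ has added mass at $\dagger$ only if $\rho=0$, and then $Q(\dagger)=0$. So $\KL(Q\Vert\nu)=\E_Q\log\ell=\lambda$. By (ii), $\rho\,\E_Q[1/\ell]=\rho$. Taking expectations in $1=\rho/\ell+(1-\rho)X/(v\ell)$ therefore gives $\E_\nu X=\E_Q[X/\ell]=v$.

If $\KL(Q\Vert\nu')\le\lambda$, then Eq.~\eqref{eq:dv} with $g=\ell$ gives $\E_{\nu'}\ell\ge1$, that is, $\E_{\nu'}X\ge v$. Finally, the negative part of $\log\ell$ is at most $1/\ell$ and so has mean at most $1$. Together with (i), this gives $\E_Q|\log\ell|\le\lambda+2$.
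\end{proof}

Fix $\lambda$ and write $V=V_\lambda$. Apply Lemma~\ref{lem:onestep} from the deepest checkpoints upward, with $X_s=w_s\prod_{s'}V(s')$. This produces $V(s)$, $\rho_s$, $\ell_s$ and $\nu_s$. They are measurable in $s$, since $D$ is measurable in $s$ and continuous in $c$. If $\E_{Q_s}X_s=0$, then $V(s)=0$, and we put $\nu_s=Q_s$, $\rho_s=0$ and $\ell_s=1$. By induction:
\begin{itemize}
\item $V(s)\le Z(s)$, and $V(s)>0$ if and only if $Z(s)>0$;
\item the evidence of the simulator with kernels $\nu_s$ is $V(s)$.
\end{itemize}
Write $\E^\lambda$ for expectation under the kernels $\nu_s$.

Consider any procedure run with the true kernels. Given the past and the decision to make an $i$th call at $s$, the variable $\log\ell_i$ has mean $\lambda\mathbf 1\{V(s)>0\}$ and absolute mean at most $\lambda+2$. By Fubini's theorem, if $\E N<\infty$,
\begin{equation}\label{eq:wald}
\E\sum_{i\le N}\log\ell_i\le\lambda\,\E N,
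\end{equation}
with equality if the procedure only calls checkpoints with $V(s)>0$.

\begin{lemma}\label{lem:change}
Suppose a procedure has $\E N<\infty$ and returns $Y\in[-\infty,\infty)$ with $\E^\lambda e^Y<\infty$, where $e^Y=0$ if it never stops. Then
\[
\E Y\le\log\E^\lambda e^Y+\lambda\,\E N.
\]
\end{lemma}

\begin{proof}
We have $\nu_s\ge Q_s/\ell_s$ as measures. The procedure's internal randomness and its decision rules are the same under both sets of kernels. Hence, for each $n$,
\[
\E\Big[\mathbf 1\{N=n\}\,e^Y\prod_{i\le n}\ell_i^{-1}\Big]\le\E^\lambda\big[\mathbf 1\{N=n\}\,e^Y\big].
\]
Sum over $n$ and apply Jensen's inequality to obtain
\[
\E\Big[Y-\sum_{i\le N}\log\ell_i\Big]\le\log\E^\lambda e^Y.
\]
Adding Eq.~\eqref{eq:wald} completes the proof.
\end{proof}

We can now prove the theorem.

\begin{proof}
(a) Validity gives $\E^\lambda\Zh\le V(s_0)$. Apply Lemma~\ref{lem:change} to $Y=\log\Zh$. If equality holds in (a), it holds in Jensen's inequality in that proof. Then $\Zh/\prod_i\ell_i$ is almost surely constant, and the constant is $V(s_0)$.

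(b) The algorithm visits only checkpoints with $V(s)>0$. Its rejection probability there is $\E_{Q_s}[\rho_s/\ell_s]=\rho_s$. If $\rho_s>0$, a rejected outcome has law $Q_s/\ell_s=\nu_s$.

To bound the cost, let $g(s)=Z(s)/V(s)\ge1$ and $M_n=\prod_{i\le n\wedge N}\ell_i$. Let $G_n$ be the product of $g$ over the stack after $n\wedge N$ calls. We have $\ell_s(1-a_s)=\rho_s$ and $\ell_sa_s=(1-\rho_s)X_s/V(s)$. Also $X_s=0$ implies $w_s\prod_{s'}Z(s')=0$. Therefore
\[
\E_{Q_s}\Big[\ell_s(1-a_s)\,g(s)+\ell_sa_s\prod_{s'\in C_s(z)}g(s')\Big]
=\rho_sg(s)+(1-\rho_s)\frac{Z(s)}{V(s)}=g(s),
\]
where the second term in the bracket is read as zero when $a_s=0$. So $M_nG_n$ is a martingale, and $\E M_n\le g(s_0)$. Eq.~\eqref{eq:wald} for the procedure stopped at $n\wedge N$, followed by Jensen's inequality, gives
\[
\lambda\,\E[n\wedge N]=\E\log M_n\le\log g(s_0).
\]
Hence $K_\lambda<\infty$. Eqs.~\eqref{eq:product} and~\eqref{eq:wald} now give $\E\log\Zh=\log V(s_0)+\lambda K_\lambda$.

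(c) Let $\varphi(\lambda)=\log V_\lambda(s_0)$. By (a), $F(K)\le\inf_\lambda\{\varphi(\lambda)+\lambda K\}$. By (b), equality holds at $K=K_\lambda$. Applying (a) at $\lambda'$ to the estimator of (b) at $\lambda$ gives
\[
\varphi(\lambda')\ge\varphi(\lambda)-(\lambda'-\lambda)K_\lambda .
\]
Thus $\varphi$ is convex, continuous and nonincreasing on $(0,\infty)$, and $K_\lambda$ is nonincreasing.

Suppose $K<K_{\min}$. Since $\varphi(\lambda)+\lambda K_\lambda\le\log Z(s_0)$, we have
\[
\varphi(\lambda)+\lambda K\le\log Z(s_0)-\lambda(K_{\min}-K),
\]
which tends to $-\infty$ as $\lambda\to\infty$.

Suppose $K>K_{\min}$, and let $\lambda^*=\inf\{\lambda:K_\lambda\le K\}$. If $\lambda^*=0$, then $F(K)\ge\varphi(\lambda)$ for every $\lambda$. Hence $F(K)\ge\lim_{\lambda\to0}\{\varphi(\lambda)+\lambda K\}$, as required. Otherwise take $0<\lambda_1<\lambda^*<\lambda_2$, so that $K_{\lambda_1}>K\ge K_{\lambda_2}$. Choose between the two tunings at random so that $\E N=K$. This estimator is valid, and its objective is at least $\varphi(\lambda_2)+\lambda_1K$. Letting $\lambda_1,\lambda_2\to\lambda^*$ gives $F(K)\ge\varphi(\lambda^*)+\lambda^*K$.
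\end{proof}

\subsection{Theorem~\ref{thm:single}}
\begin{proof}
The acceptance rate is continuous and strictly increasing in $T$, with range $(0,Q(w>0))$. So $T$ exists and is unique. Put
\[
c=e^{-T},\qquad\rho=1-1/K,\qquad v=c/(K-1).
\]
Then $\ell=\rho(1+w/c)=\rho/(1-a)$. So the sigmoid tuning $(v,\rho)$ has acceptance function $a$, and $\E_Q[1/\ell]=1$. Let $\lambda=\E_Q\log\ell\ge0$. By Eq.~\eqref{eq:product} and Wald's identity, the algorithm attains $\log v+K\lambda$ at expected cost $K$. Since
\[
Kh(1/K)=\log(K-1)-K\log\rho,
\]
this value is the right side of Eq.~\eqref{eq:closed}.

If $\lambda>0$, Lemma~\ref{lem:onestep} gives $v=V_\lambda$, and Theorem~\ref{thm:main}(a) shows that the value is $F(K)$. If $\lambda=0$, then $w$ is almost surely constant and the value is $\log\E_Qw$, which is optimal by Jensen's inequality.

Now take any $a'$ with mean $1/K$ and any $\rho'$. The factors of Algorithm~\ref{alg:main} have logarithms with integrable positive parts, so Wald's identity gives
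\begin{equation}\label{eq:general}
\E\log\Zh=K\,\E_Q[a'\log w+h(a')]+\log(1-\rho')+(K-1)\log\rho' .
\end{equation}
The last two terms sum to at most $-Kh(1/K)$. Apply the identity
\[
a'y+h(a')=[y]^+-\kl(a',\sigma(y))
\]
with $y=\log w+T$. Since $K\,\E_Q[a']=1$, this gives Eq.~\eqref{eq:unique}.

For the optimal tuning, separate the accepted factor from the rejected ones, of which there are $K-1$ on average:
\[
F(K)=\E_R\log\frac{(1-\rho)w}{a}+(K-1)\,\E_{\bar R}\log\frac{\rho}{1-a}.
\]
Since $Z_R=1-\rho$ and $d\bar R/dQ=(1-a)/\rho$, this is Eq.~\eqref{eq:relbo}. The density $d\bar R/dQ$ is at most $1/\rho$, so
\[
0\le(K-1)\,\KL(\bar R\Vert Q)\le(K-1)\log\frac K{K-1}<1 .
\]
Finally, the average of $K$ weights is a valid estimator, so $\mathrm{IWAE}_K\le F(K)$.
\end{proof}

\subsection{Theorem~\ref{thm:large}}

Expansions like the following are standard in robust optimization (Duchi et al., 2021). We need a uniform error term, so we include a proof.

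\begin{lemma}\label{lem:expand}
Let $0\le X\le B$ have mean $\mu$ and standard deviation $\tau$ under $Q$. Let $v=\min\{\E_\nu X:\KL(Q\Vert\nu)\le\lambda\}$. Then
\[
|v-\mu+\tau\sqrt{2\lambda}|\le7B\lambda.
\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$, and put $d=\mu-v\ge0$. By Pinsker's inequality, $d^2\le\lambda/2$. We use $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$.

For the upper bound on $d$, let $0<t\le1/2$. Apply Eq.~\eqref{eq:dv} to the minimizing $\nu$ and $g=1+t(X-v)$, for which $\E_\nu g=1$. This gives $\lambda\ge td-(t^2/2+t^3)(\tau^2+d^2)$, and hence
\[
d\le\lambda/t+(t/2+t^2)\tau^2+\lambda/4 .
\]
If $\tau\ge2\sqrt{2\lambda}$, take $t=\sqrt{2\lambda}/\tau$ to obtain $d\le\tau\sqrt{2\lambda}+9\lambda/4$. Otherwise take $t=1/2$ to obtain $d\le7\lambda$.

For the lower bound, suppose first that $\tau<2\sqrt{2\lambda}$. Then $d\ge0\ge\tau\sqrt{2\lambda}-4\lambda$. Otherwise put $u=\sqrt{2\lambda}/\tau\le1/2$, $t=u(1-u)$ and $\nu=(1-t(X-\mu))\,Q$. Then
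\[
\KL(Q\Vert\nu)\le\tfrac12t^2\tau^2(1+2t)\le\lambda(1-u)^2(1+2u)\le\lambda .
\]
So $d\ge t\tau^2=\tau\sqrt{2\lambda}-2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $A(s)=Z(s)L(s)$, with $A(s)=0$ when $Z(s)=0$. For an outcome with list $s_1,\dots,s_m$, put
\[
X^0_s=w_s\prod_jZ(s_j),\qquad
U_s=w_s\sum_jA(s_j)\prod_{i\ne j}Z(s_i).
\]
The definition of $L$ says that $A(s)=\operatorname{sd}_{Q_s}(X^0_s)+\E_{Q_s}U_s$. The weights, the depth and the list lengths are bounded, so $Z$ and $A$ are bounded.

We claim that $V_\lambda(s)=Z(s)-\sqrt{2\lambda}\,A(s)+O(\lambda)$, uniformly in $s$ and $\lambda\le1$. Suppose this holds at all deeper checkpoints. Then
\[
w_s\prod_jV_\lambda(s_j)=X^0_s-\sqrt{2\lambda}\,U_s+O(\lambda).
\]
This variable is uniformly bounded, and its standard deviation is $\operatorname{sd}(X^0_s)+O(\sqrt\lambda)$. Lemma~\ref{lem:expand} gives the claim at $s$.

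Consequently there are $C,\lambda_0>0$ such that
\[
|\varphi(\lambda)-\log Z(s_0)+L(s_0)\sqrt{2\lambda}|\le C\lambda\qquad\text{for }\lambda\le\lambda_0 .
\]
The convex function $\varphi(\lambda)+\lambda K$ tends to $\log Z(s_0)$ as $\lambda\to0$. For large $K$ it exceeds this value at $\lambda_0$, so its infimum may be taken over $\lambda\le\lambda_0$. For large $K$, maximizing $L(s_0)\sqrt{2\lambda}-\lambda(K\pm C)$ over this range and using Theorem~\ref{thm:main}(c) gives
\[
\frac{L(s_0)^2}{2(K+C)}\le\log Z(s_0)-F(K)\le\frac{L(s_0)^2}{2(K-C)} .\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor:codes}}
\begin{proof}
(a) Fix $\lambda$ and write $V=V_\lambda(s_0)\le p_\theta(\bx)$. Consider a model with $M=\lfloor1/V\rfloor$ symbols, each of which has root $s_0$ and kernels $\nu_s$. Their evidences sum to at most one, and their code lengths have the same law. Kraft's inequality gives $\E^\lambda e^{-\mathrm{len}}\le1/M\le V/(1-V)$. By Lemma~\ref{lem:change},
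\[
\E[\mathrm{len}]\ge-\log V-\lambda K+\log(1-p_\theta(\bx)).
\]
Now optimize over $\lambda$ and use Theorem~\ref{thm:main}(c).

(b) Under the kernels $\nu_s$, the variable $Y-\log V$ is stochastically dominated by a standard exponential variable. So $\E^\lambda e^{(1-\eta)(Y-\log V)}\le1/\eta$ for $0<\eta<1$. Lemma~\ref{lem:change} gives
\[
(1-\eta)(\E Y-\log V)\le\lambda K+\log(1/\eta).
\]
Take $\eta=1/(2+\lambda K)$, so that $1/(1-\eta)=1+1/(1+\lambda K)$. The claim follows because $\lambda K+\log(2+\lambda K)\le2(1+\lambda K)$.
\end{proof}

\subsection{Proposition~\ref{prop:stable}}
\begin{proof}
Let $a$ and $a'$ be the acceptance functions of the two tunings. At a checkpoint with $\rho_s=0$, both accept almost surely and their factors agree. At any other checkpoint, they vanish on the same outcomes, and elsewhere $|\logit a'_s-\logit a_s|\le(b+2)\epsilon$.

Run the algorithm with $(v',\rho')$. Let $\Zh^*$ be the product of the factors that $(a,\rho)$ would assign to the same outcomes and decisions. By Eqs.~\eqref{eq:product} and~\eqref{eq:wald} and Theorem~\ref{thm:main}(a),
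\[
\E\log\Zh^*=\log V_\lambda(s_0)+\lambda\,\E N\ge F(\E N).
\]
The difference $\log\Zh-\log\Zh^*$ is a sum of bounded terms, one for each call. With $\alpha_s=\E_{Q_s}a'_s$, the conditional mean of the term for a call at $s$ is
\begin{equation}\label{eq:terms}
-\E_{Q_s}\kl(a'_s,a_s)+\kl(\alpha_s,1-\rho_s)-\kl(\alpha_s,1-\rho'_s).
\end{equation}

If $d=\logit\beta-\logit\alpha$, then
\[
\kl(\alpha,\beta)=\log(1-\alpha+\alpha e^d)-\alpha d\le\alpha(e^d-1-d).
\]
This bounds $\E_{Q_s}\kl(a'_s,a_s)$ by $\alpha_s(e^\delta-1-\delta)$.

The map $y\mapsto\sigma(\logit y+t)$ is concave for $t\ge0$ and convex for $t\le0$. Since $\E_{Q_s}a_s=1-\rho_s$, Jensen's inequality gives $|\logit\alpha_s-\logit(1-\rho_s)|\le(b+2)\epsilon$. Hence $|\logit\alpha_s-\logit(1-\rho'_s)|\le\delta$, and $\kl(\alpha_s,1-\rho'_s)$ obeys the same bound.

So the quantity in Eq.~\eqref{eq:terms} is at least $-2\alpha_s(e^\delta-1-\delta)$. The expected sum of $\alpha_s$ over all calls is $\E N_{\rm acc}$, which completes the proof.
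\end{proof}

\subsection{Proposition~\ref{prop:em}}
\begin{proof}
Keep the functions $a_s$ and the numbers $\rho_s$ fixed, and run Algorithm~\ref{alg:main} with the weights of $\theta'$. The calls and decisions have the same law as before, so the expected cost is unchanged. The estimator is valid by Proposition~\ref{prop:valid}, and its output is the old output multiplied by $p_{\theta'}(\bx,\bz)/p_\theta(\bx,\bz)$. Its objective is at most $F_{\theta'}(K)$, which is the stated inequality. The two sides agree at $\theta'=\theta$, so their gradients agree there whenever both exist.
\end{proof}

\end{document}
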